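\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\hTC}{\widehat{\mathsf{TC}}{}}
\newcommand{\Maj}{\mathsf{Maj}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ptime}{\mathsf{P}}
\DeclareMathOperator{\poly}{poly}
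\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Barriers to Depth Lower Bounds for Benign Functions\\ Begin at Depth Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on $[0,1]^d$ is benign if its Lipschitz constant is polynomial in $d$ and it can be evaluated in exponential time. Vardi, Reichman, Pitassi and Shamir proved that, for $k\ge4$, a benign function that polynomial-size ReLU networks of depth $k$ fail to approximate would give a lower bound for $\EXP$ against threshold circuits of depth $k-2$. We obtain from the same hypothesis a lower bound against a larger class of circuits, of depth $k$. The class contains all majority circuits of depth $k$ with bottom fan-in $n^{0.99}$, and hence all majority circuits of depth $k-1$. Our theorem holds for every $k\ge3$ and every input distribution.

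Thus, a lower bound for networks of depth $4$ would separate $\EXP$ from majority circuits of depth $3$. A lower bound for networks of depth $3$, which the earlier barrier does not cover, would give a language in $\EXP$ that no polynomial-length linear combination of constant-degree polynomial phases approximates. Finally, for networks with polynomially bounded weights and a sparsely connected first layer, we prove that lower bounds for benign functions are equivalent to lower bounds for the corresponding Boolean circuits of the same depth.
\end{abstract}

\section{Introduction}

How many layers does a neural network of polynomial size need in order to approximate a given function? Lower bounds are known against depth $2$ \cite{ES16,Dan17}. Against larger depths they are known when the target oscillates at a superpolynomial rate, or is spread over an exponentially large domain \cite{Tel16,Saf26}. Against depth $3$ there is also a lower bound for exact representation \cite{Saf26}.

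Vardi, Reichman, Pitassi and Shamir \cite{VRPS21} asked what happens when the domain, the Lipschitz constant and the accuracy are all on a polynomial scale. They called $f:[0,1]^d\to[0,1]$ \emph{benign} if it is $\poly(d)$-Lipschitz and computable in exponential time. Building on \cite{VS20}, they proved the following barrier \cite[Theorem~3.1]{VRPS21}. Let $k\ge4$, and suppose that polynomial-size networks of depth $k$ fail to approximate some benign function, under a distribution whose marginal densities are polynomially bounded. Then $\EXP\not\subseteq\TC^0_{k-2}$.

Their reduction spends one layer on converting the input to bits, and another on converting the output back to a number. As a result it says nothing about depth $3$, which is where the known lower bounds stop. At depth $4$ it yields a lower bound for threshold circuits of depth $2$, a class that has recently been giving way. Superquadratic bounds were proved in \cite{CTW26}, and a version of \cite{Tom26} reports, in its survey of related work, an exponential bound for inner product. We have not verified that bound and do not use it, but it would leave the theorem of \cite{VRPS21} without force at depth $4$. In this work we put both lost layers to use.

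\paragraph{Barriers at every depth $k\ge3$.}
We prove that a lower bound for networks of depth $k$, under any distribution, implies a lower bound for $\EXP$ against a class of circuits of the same depth $k$ (Theorem~\ref{thm:main}). The bottom gates of these circuits are arbitrary functions of $n^{1-\gamma}$ inputs, for any fixed $\gamma>0$. The middle layers consist of majority gates. The output gate may have arbitrary real weights, provided that its margin is at least an inverse-polynomial fraction of the largest absolute value of its weighted sum. This class contains $\TC^0_{k-2}$, so the theorem implies that of \cite{VRPS21}. Its new consequences include:
\begin{itemize}
\item A lower bound at depth $3$ would give a language in $\EXP$ that is not approximated by polynomially many polynomial phases, of any constant degree and with any coefficients. To our knowledge this problem is open, and no barrier to superpolynomial lower bounds at depth $3$ was previously known.
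\item A lower bound at depth $4$ would show that $\EXP$ has no polynomial-size majority circuits of depth $3$.
\item The natural-proofs barrier that \cite{VRPS21} derive for depth $6$ applies at depth $5$, under the same cryptographic assumption.
\end{itemize}

\paragraph{An equivalence for small weights.}
We then ask whether any more can be gained, for networks whose weights are polynomially bounded (Theorem~\ref{thm:equiv}):
\begin{itemize}
\item If each first-layer neuron reads at most $d^{1-\gamma}$ coordinates, then a depth-$k$ lower bound for some benign function is \emph{equivalent} to a lower bound for $\EXP$ against depth-$k$ majority circuits with the same restriction. This holds for both $L_2$ and uniform approximation.
\item Without that restriction, such a lower bound follows from a lower bound against majority circuits of depth $k$, and implies one against depth $k-1$.
\end{itemize}

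\paragraph{Connection to earlier techniques.}
The outer argument, which rounds the input and simulates a circuit for the rounded function, is that of \cite{VS20,VRPS21}. To recover the output layer, we use the theorem of Barrington \cite{Bar89} and the randomization of Kilian \cite{Kil88}. The idea that such randomized encodings turn a majority gate into an approximate linear sum is due to Chen and Ren \cite{CR20} and to Chen, Lu, Lyu and Oliveira \cite{CLLO21}. We use the fact that it needs a bound only on the values of the sum, and none on its coefficients. To recover the input layer, we pad with parities and apply a restriction, as Razborov and Wigderson did in \cite{RW93}. The bottom gates then have constant fan-in, and one ReLU layer can evaluate them while it rounds the input.

Large coefficients cause a difficulty on real inputs. Our rounding layer fails with inverse-polynomial probability, and the coefficients may magnify a failure exponentially. We handle this by shifting the grid at random and switching the last hidden layer off near the cell boundaries. A similar switch appears in reductions for hardness of learning \cite{DV21,CGKM22}.

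\section{Preliminaries}

\textbf{Notations.}
Vectors are written in bold, $[v]_+=\max\{0,v\}$, and $\one[\cdot]$ is the indicator of a condition. Functions, distributions, networks and circuits are sequences indexed by the input dimension, and all requirements on them concern sufficiently large dimensions. We identify a language with its characteristic function. The depth $k\ge3$ and the number $\gamma\in(0,1)$ are arbitrary constants.

\textbf{Benign functions.}
We use the notion introduced in \cite{VRPS21}. A \emph{$c$-bit number} is $j/2^c$ for an integer $0\le j<2^c$.

\begin{definition}
A $\poly(d)$-Lipschitz function $f:[0,1]^d\to[0,1]$ is \emph{benign} if, for every $c=\co(\log d)$, some algorithm with running time $2^{\poly(d)}$ maps each vector $\bx$ of $c$-bit numbers to a $c$-bit number within $2^{-c}$ of $f(\bx)$. If the algorithms run in polynomial time or space, $f$ is \emph{polynomial-time} or \emph{polynomial-space benign}.
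\end{definition}

\textbf{Neural networks.}
A network of depth $k$ has $k-1$ hidden layers of ReLU neurons, followed by one affine output neuron. Its size is the number of neurons. Weights and biases are arbitrary reals. We say that the network has \emph{small weights} if they are all at most $\poly(d)$ in absolute value. It is \emph{sparse} if every neuron in the first hidden layer has at most $d^{1-\gamma}$ nonzero incoming weights.

\textbf{Approximation.}
A family of networks \emph{approximates} $f$ with respect to a distribution $\mu$ if, for every $\epsilon=1/\poly(d)$, it contains a network $N$ of size $\poly(d)$ with $\|f-N\|_{L_2(\mu)}\le\epsilon$. The polynomial bounds may depend on the choice of $\epsilon$. \emph{Uniform} approximation is defined in the same way, with the supremum norm on $[0,1]^d$.

\textbf{Threshold circuits.}
A \emph{threshold gate} outputs $\one[P>0]$, where $P$ is an affine function of its Boolean inputs, called its \emph{weighted sum}. It is a \emph{majority gate} if the coefficients of $P$ are integers of polynomial magnitude. All circuits are layered. The classes $\TC^0_j$ and $\hTC^0_j$ consist of the languages with polynomial-size circuits of depth $j$, made of threshold gates and of majority gates respectively. We use three classical facts.
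\begin{enumerate}
\item[(F1)] $\TC^0_j\subseteq\hTC^0_{j+1}$ for every constant $j\ge1$ \cite{GHR92}.
\item[(F2)] A threshold circuit of polynomial size and constant depth has an equivalent Boolean circuit of fan-in $2$ and logarithmic depth. This is (F1) together with $\TC^0\subseteq\mathsf{NC}^1$; see \cite{Vol99}.
\item[(F3)] Fix a $5$-cycle $\sigma\in S_5$. If a Boolean function $\varphi$ has a circuit of fan-in $2$ and depth $D$, then there are $\ell\le4^D$, indices $i_1,\dots,i_\ell$ and maps $\pi_1,\dots,\pi_\ell:\{0,1\}\to S_5$ such that $\pi_1(b_{i_1})\cdots\pi_\ell(b_{i_\ell})=\sigma^{\varphi(\bb)}$ for every input $\bb$ \cite{Bar89}.
\end{enumerate}

\begin{definition}\label{def:classes}
Consider circuits on $n$ inputs, of size $\poly(n)$ and depth $k$, in which the first layer consists of arbitrary Boolean gates of fan-in at most $n^{1-\gamma}$, and layers $2,\dots,k-1$ consist of majority gates.
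\begin{itemize}
\item $\Maj_k$ is the class of languages computed by such circuits with a majority gate at the output.
\item $\Lin_k$ is the class of languages computed by such circuits with a threshold gate at the output whose weighted sum $P$ satisfies $1\le|P(\by)|\le\poly(n)$ for every input $\by\in\{0,1\}^n$ of the circuit. The coefficients of $P$ are arbitrary reals.
\end{itemize}
\end{definition}

The first layer may simply copy the input, and the weighted sum $P$ of a majority gate may be replaced by $2P-1$. With (F1), this gives
\begin{equation}\label{eq:chain}
\TC^0_{k-2}\subseteq\hTC^0_{k-1}\subseteq\Maj_k\subseteq\Lin_k .
\end{equation}

\section{Barriers to depth lower bounds from depth $3$ onward}\label{sec:barrier}

The theorem of \cite{VRPS21} concerns the smallest class in Eq.~\ref{eq:chain}. Ours concerns the largest.

\begin{theorem}\label{thm:main}
Let $k\ge3$. Suppose that networks of depth $k$ do not approximate some benign function $f$ with respect to some distribution $\mu$ on $[0,1]^d$. Then $\EXP\not\subseteq\Lin_k$, and in particular $\EXP\not\subseteq\hTC^0_{k-1}$. If $f$ is polynomial-time or polynomial-space benign, then $\EXP$ can be replaced by $\Ptime$ or $\PSPACE$, respectively.
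\end{theorem}

\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:main})]
Assume that $\EXP\subseteq\Lin_k$. Applying the assumption to languages padded with parities, we find that the bottom gates can be taken to have constant fan-in. In particular, every bit of the rounded function $f$ has a circuit of logarithmic depth, and is therefore given by a product of permutations.

We apply the assumption again, to the problem of multiplying permutations. After the factors are randomized, the expected weighted sum of the output gate depends only on the value of the product. Hence, an average of weighted sums approximates the required bit, with no threshold applied to it. The affine output neuron computes this average. The first hidden layer rounds the input and evaluates the bottom gates at once, since each of them depends on a constant number of coordinates. The other $k-2$ hidden layers simulate the majority gates.
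\end{proof}

At depth $3$, the conclusion has a consequence that can be stated without circuits (see Appendix~\ref{app:cor} for the proof).

\begin{corollary}\label{cor:three}
Suppose that networks of depth $3$ do not approximate some benign function with respect to some distribution. Then there is a language $g\in\EXP$ with the following property. For no constants $t,q$ are there $s=\poly(n)$ complex numbers $a_j$ and integer polynomials $p_j$ of degree at most $t$ such that
\[
\Big|g(\by)-\sum_{j=1}^s a_j e^{2\pi i\,p_j(\by)/q}\Big|\le\frac13
\qquad\text{for all }\by\in\{0,1\}^n .
\]
\end{corollary}

\begin{remark}[The barrier at depth $3$]
Since the coefficients $a_j$ are unrestricted, correlation bounds do not rule out such representations. Williams \cite{Wil18} discusses the problem for exact representations, and proves superpolynomial lower bounds for functions in nondeterministic superpolynomial time. Those functions are not known to lie in $\EXP$. For quadratic polynomials modulo $2$ there is recent progress: a nearly quadratic bound \cite{SL26}, and an exponential bound for the related notion of approximate stabilizer rank \cite{Stab26}. We know of no superpolynomial bound for a language in $\EXP$ that covers all constant degrees, and $\Lin_3$ allows gates more general than phases.
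\end{remark}

\begin{remark}[The barrier at depth $4$]
Here Theorem~\ref{thm:main} gives $\EXP\not\subseteq\hTC^0_3$. Such a lower bound for majority circuits of depth $3$ has been sought for more than thirty years \cite{Raz92,KW16}. Unlike $\EXP\not\subseteq\TC^0_2$, it cannot come from the hardness of inner product, which belongs to $\hTC^0_3$.
\end{remark}

\begin{remark}[Natural proofs for $k\ge5$]
Krause and Lucks \cite{KL01} give a candidate family of pseudorandom functions in $\hTC^0_4$. If it is subexponentially secure, then no natural proof gives a superpolynomial lower bound against this class \cite{RR97}. By Theorem~\ref{thm:main}, a lower bound for a benign function at any depth $k\ge5$ would imply such a bound.
\end{remark}

\begin{remark}[Depth separation]
A benign function that separates depth $k$ from any larger depth, constant or not, satisfies the hypothesis of Theorem~\ref{thm:main}. Thus the theorem also covers the separation of depth $3$ from depth $4$, which lies outside the barriers of \cite{VS20,VRPS21}.
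\end{remark}

As in \cite{VRPS21}, the barrier applies even to lower bounds against networks whose weights have $\poly(d)$ bits. We verify this at the end of Appendix~\ref{app:main}.

\section{An equivalence for networks with small weights}\label{sec:equiv}

When the output gate is a majority gate, our construction can be carried out with small weights, and it can be made accurate at every point. The resulting networks are sparse, and for such networks the implication can be reversed.

\begin{theorem}\label{thm:equiv}
For every $k\ge3$, the following statements are equivalent.
\begin{enumerate}
\item $\EXP\not\subseteq\Maj_k$.
\item There are a benign function $f$ and a distribution $\mu$ with polynomially bounded marginal densities, such that sparse depth-$k$ networks with small weights do not approximate $f$ with respect to $\mu$.
\item There is a benign function that sparse depth-$k$ networks with small weights do not approximate uniformly.
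\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:equiv})]
If $\EXP\subseteq\Maj_k$, we average the networks obtained from polynomially many shifts of the grid. Every point is near a cell boundary for only a few shifts, so the average is accurate everywhere. In the other direction, we extend a hard language to a Lipschitz function. If the extension could be approximated under every admissible distribution, a minimax argument would give one network that is accurate on the whole Boolean cube. Replacing each of its ReLUs by a staircase would give a majority circuit of the same depth.
\end{proof}

\begin{remark}[Networks that are not sparse]
The proof of $(1)\Rightarrow(2)$ also works when sparsity is dropped on both sides: if $\EXP\not\subseteq\hTC^0_k$, then some benign function is not approximated by depth-$k$ networks with small weights. By $(3)\Rightarrow(1)$, such a function in turn gives $\EXP\not\subseteq\Maj_k$. Hence the remaining gap concerns only bottom gates of fan-in larger than $n^{1-\gamma}$.
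\end{remark}

\begin{remark}[The role of large weights at depth $3$]
Exponential lower bounds are known for majority circuits of depth $3$ with small logarithmic bottom fan-in \cite{HG91}. By Lemma~\ref{lem:local}, or by the argument of \cite{RW93}, the three statements of Theorem~\ref{thm:equiv} are therefore true for $k=3$. So our barrier at depth $3$ depends on allowing large weights, as the model of \cite{VRPS21} does, whereas the barriers for $k\ge4$ do not. For fully connected networks of depth $3$ with small weights, we have neither a lower bound nor a barrier.
\end{remark}

\appendix

\section{Proofs for Section~\ref{sec:barrier}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\ck$ be $\EXP$, $\Ptime$ or $\PSPACE$, according to the assumption on $f$. We assume that $\ck\subseteq\Lin_k$, and construct a polynomial-size network of depth $k$ with error at most $\epsilon$, for a given $\epsilon=1/\poly(d)\le1$. The first steps are needed again in Appendix~\ref{app:equiv}, so we carry them out under the assumption $\ck\subseteq\cc$, where $\cc$ is either $\Lin_k$ or $\Maj_k$.

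We begin by reducing the bottom fan-in. The following lemma is proved in Section~\ref{sec:local}.

\begin{lemma}\label{lem:local}
If $\ck\subseteq\cc$, then every language in $\ck$ has $\cc$-circuits whose first-layer gates have constant fan-in. The constant may depend on the language.
\end{lemma}

Let $f$ be $L$-Lipschitz. Set $c=\kappa\lceil\log_2d\rceil$ and $m=2^c$, where the integer constant $\kappa$ is large enough that $(1+L\sqrt d)/m\le\epsilon/4$. A string $\bb\in\{0,1\}^{cd}$ represents a vector of $d$ numbers of $c$ bits each. Write the output of the algorithm for $f$ on this vector as
\[
F(\bb)=\sum_{j=1}^c2^{-j}\varphi_j(\bb),\qquad\varphi_j(\bb)\in\{0,1\}.
\]
The language of triples $(1^d,j,\bb)$ with $\varphi_j(\bb)=1$ belongs to $\ck$. A gate of constant fan-in has a DNF of constant size, so by Lemma~\ref{lem:local} this language has threshold circuits of polynomial size and constant depth. By (F2), every $\varphi_j$ has a circuit of fan-in $2$ and depth $\co(\log d)$, with a bound independent of $j$.

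Call $S:\{0,1\}^{cd}\to\mathbb R$ a \emph{local sum} if $S=\sum_ja_jG_j$, where the $a_j$ are real and the $G_j$ are the last-layer gates of a circuit of the following form. It has size $\poly(d)$ and $k-1$ layers, its first-layer gates have constant fan-in, and its other gates are majority gates. A constant term is represented by a gate $G_j\equiv1$. The next lemma, proved in Section~\ref{sec:sum}, removes the output threshold.

\begin{lemma}\label{lem:sum}
Assume that $\ck\subseteq\cc$. Let $\varphi:\{0,1\}^{cd}\to\{0,1\}$ have a circuit of fan-in $2$ and depth $\co(\log d)$, and let $\eta=1/\poly(d)$. Then some local sum $S=\sum_ja_jG_j$ satisfies $|S(\bb)-\varphi(\bb)|\le\eta$ for every $\bb$. If $\cc=\Maj_k$, then also $\sum_j|a_j|\le\poly(d)$. All bounds depend on $\varphi$ only through the bound on its depth.
\end{lemma}

Apply the lemma to $\varphi_1,\dots,\varphi_c$ with $\eta=\epsilon/4$, place the resulting circuits side by side, and combine the sums with weights $2^{-j}$. We obtain a local sum $S=\sum_ja_jG_j$ with $|S-F|\le\epsilon/4$ everywhere. Let $\Gamma=\sum_j|a_j|$.

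We now pass to real inputs. For a shift $\theta\in[0,1)$ and $\bx\in[0,1]^d$, let $z_i=\min\{\lfloor mx_i+\theta\rfloor,m-1\}$, and let $\bb_\theta(\bx)$ be the string that represents $\bz/m$. Since $|z_i/m-x_i|\le1/m$ for every $i$, we have
\begin{equation}\label{eq:round}
|S(\bb_\theta(\bx))-f(\bx)|\le\frac\epsilon4+\frac1m+\frac{L\sqrt d}{m}\le\frac\epsilon2 .
\end{equation}
We measure the distance of $\bx$ from the cell boundaries by
\[
\delta_\theta(\bx)=\min_{1\le i\le d}\dist(mx_i+\theta,\mathbb Z).
\]
Let $\rho(v)=[2v-\frac12]_+-[2v-\frac32]_+$. This function takes values in $[0,1]$, and it equals $0$ for $v\le\frac14$ and $1$ for $v\ge\frac34$. The following lemma, proved in Section~\ref{sec:simulate}, shows that rounding needs no layer of its own.

\begin{lemma}\label{lem:simulate}
Let $\Delta=1/\poly(d)<1/2$ and $\theta\in[0,1)$. There are $k-1$ hidden layers, of size $\poly(d)$ and with small weights, that have the following properties. Every first-layer neuron reads a constant number of coordinates. For every $j$, the last layer has two neurons whose difference is $\rho(v_j(\bx))$, where $v_j$ is an affine function of the preceding layer, and
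\[
\rho(v_j(\bx))=G_j(\bb_\theta(\bx))\qquad\text{whenever }\bx\in[0,1]^d\text{ and }\delta_\theta(\bx)\ge\Delta .
\]
The bounds on the size, the weights and the fan-in are independent of $\theta$.
\end{lemma}

When $\delta_\theta(\bx)<\Delta$, we know only that $|\sum_ja_j\rho(v_j(\bx))|\le\Gamma$, and $\Gamma$ need not be polynomial. We therefore force the output to be zero there. Set
\[
\Delta=\frac{\epsilon^2}{8d},\qquad\zeta=\frac{\Delta}{(\Gamma+1)^2}.
\]
Let $\beta_0:\mathbb R\to[0,1]$ equal $1$ within distance $\Delta$ of the integers, equal $0$ at distance at least $\Delta+\zeta$ from them, and be linear on the intervals in between. Define $\beta(\bx)=\sum_{i}\beta_0(mx_i+\theta)$. On $[0,1]$, each summand is a continuous piecewise-linear function of $x_i$ with $\co(m)$ pieces. Hence, on the cube, $\beta$ is an affine combination of $\co(dm)$ first-layer neurons, however small $\zeta$ is. Since $\beta\ge0$, one neuron per layer carries its value forward when $k>3$.

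Let $V=\poly(d)$ bound all the $|v_j|$ on the cube, and define
\[
N_\theta(\bx)=\sum_ja_j\,\rho\big(v_j(\bx)-V\beta(\bx)\big).
\]
This is a network of depth $k$ and size $\poly(d)$. There are three cases.
\begin{itemize}
\item If $\delta_\theta(\bx)\ge\Delta+\zeta$, then $\beta(\bx)=0$ and $N_\theta(\bx)=S(\bb_\theta(\bx))$. By Eq.~\ref{eq:round}, the error is at most $\epsilon/2$.
\item If $\delta_\theta(\bx)\le\Delta$, then $\beta(\bx)\ge1$, so no argument of $\rho$ is positive. Thus $N_\theta(\bx)=0$, and the error is at most $1$.
\item Otherwise $|N_\theta(\bx)|\le\Gamma$, and the error is at most $\Gamma+1$.
\end{itemize}
Therefore $(N_\theta(\bx)-f(\bx))^2$ is at most
\[
H(\bx,\theta)=\frac{\epsilon^2}4+\one[\delta_\theta(\bx)\le\Delta]+(\Gamma+1)^2\,\one[\Delta<\delta_\theta(\bx)<\Delta+\zeta].
\]
Fix $\bx$, and let $\theta$ be uniform in $[0,1)$. Then every $mx_i+\theta$ is uniform modulo $1$, and a union bound over the coordinates gives
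\[
\E_\theta H(\bx,\theta)\le\frac{\epsilon^2}4+2d\Delta+2d\zeta(\Gamma+1)^2=\frac{3\epsilon^2}4 .
\]
By Fubini's theorem, some $\theta$ satisfies $\E_{\bx\sim\mu}H(\bx,\theta)\le3\epsilon^2/4$. For this shift, $\|N_\theta-f\|_{L_2(\mu)}\le\frac{\sqrt3}{2}\epsilon<\epsilon$. Thus networks of depth $k$ approximate $f$ with respect to $\mu$, contrary to the hypothesis. \qed

\paragraph{The size of the weights.}
We may rewrite $S$ so that it uses only linearly independent functions $G_j$, say $s$ of them. Their values at some $s$ inputs form an invertible $0/1$ matrix. Since $|S|\le2$, Cramer's rule gives $|a_j|\le2\cdot s!$, and hence $\Gamma\le2^{\poly(d)}$. All weights of $N_\theta$ are at most $(\Gamma+1)^2\poly(d)$ in absolute value. As the depth is constant, rounding them to a sufficiently large polynomial number of bits changes the output on the cube by at most $\epsilon/10$, and the error stays below $\epsilon$.

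\subsubsection{Proof of Lemma~\ref{lem:local}}\label{sec:local}

Let $g\in\ck$, and fix an integer $a\ge2/\gamma$. Define a language $g^\oplus$ as follows. An input of length $n^a$ is split into $n$ blocks of length $n^{a-1}$, and $g$ is applied to the $n$ parities of the blocks. Inputs of other lengths are rejected. Then $g^\oplus\in\ck$, so on length $n^a$ it has a $\cc$-circuit with at most $n^C$ gates, for an integer constant $C$.

Choose one \emph{live} position in each block, uniformly and independently. Fix a first-layer gate, and let $p_i$ be the fraction of block $i$ that it reads. Its fan-in is at most $n^{a(1-\gamma)}$, so
\[
\sum_{i=1}^np_i\le\frac{n^{a(1-\gamma)}}{n^{a-1}}=n^{1-a\gamma}\le\frac1n .
\]
The probability that the gate reads at least $t$ live positions is at most
\[
\sum_{|I|=t}\ \prod_{i\in I}p_i\le\Big(\sum_ip_i\Big)^t\le n^{-t}.
\]
Take $t=C+1$. By a union bound, there is a choice of live positions for which every first-layer gate reads fewer than $t$ of them.

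Set all other positions to $0$. The parity of each block now equals its live bit, so the restricted circuit computes $g$ on $n$ inputs. Its first-layer gates have fan-in less than $t$. The other gates are unchanged, and the bounds on the size, the weights and the output sum are polynomial in $n^a$, hence in $n$. \qed

\subsubsection{Proof of Lemma~\ref{lem:sum}}\label{sec:sum}

Encode the elements of $S_5$ by distinct strings of $7$ bits. Let $W$ be the language of encodings of tuples of permutations whose product is $\sigma$. Clearly $W\in\Ptime\subseteq\ck$.

Apply (F3) to $\varphi$. By appending identity factors, we may assume that $d\le\ell\le\poly(d)$. By Lemma~\ref{lem:local}, $W$ has a $\cc$-circuit on $7\ell$ inputs whose first-layer gates have fan-in at most a constant $t$. Let $P$ be the weighted sum of its output gate, viewed as a function of the input. If $\cc=\Maj_k$, replace $P$ by $2P-1$. In both cases, $P\ge1$ on $W$, $P\le-1$ outside $W$, and $|P|\le B$ for some $B=\poly(d)$. For $v\in\{0,1\}$, let $\alpha_v$ be the mean of $P$ over the encodings of all $\ell$-tuples with product $\sigma^v$. Then
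\[
-B\le\alpha_0\le-1,\qquad1\le\alpha_1\le B .
\]

Let $\bh=(h_1,\dots,h_{\ell-1})$ consist of independent uniform elements of $S_5$, and let $h_0$ and $h_\ell$ be the identity. Let $Y_\bh(\bb)$ be the encoding of the tuple
\[
\big(h_{j-1}^{-1}\,\pi_j(b_{i_j})\,h_j\big)_{j=1}^{\ell}.
\]
Fix $\bb$. The product of this tuple telescopes to $\sigma^{\varphi(\bb)}$. For $j<\ell$, the $j$-th entry is uniform conditionally on $h_1,\dots,h_{j-1}$, so the first $\ell-1$ entries are independent and uniform. Hence the tuple is uniform among those with product $\sigma^{\varphi(\bb)}$, and $\E_\bh P(Y_\bh(\bb))=\alpha_{\varphi(\bb)}$. It follows that
\[
Q_\bh(\bb)=\frac{P(Y_\bh(\bb))-\alpha_0}{\alpha_1-\alpha_0}
\]
satisfies $\E_\bh Q_\bh(\bb)=\varphi(\bb)$ and $|Q_\bh(\bb)|\le B$.

Now fix $\bh$. Every bit of $Y_\bh(\bb)$ depends on at most one bit of $\bb$. After we substitute $Y_\bh(\bb)$ into the circuit, each first-layer gate is therefore a function of at most $t$ bits of $\bb$. Thus $Q_\bh$ is a local sum. If $\cc=\Maj_k$, its coefficients are polynomially bounded, because those of $P$ are and $\alpha_1-\alpha_0\ge2$.

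Let $S$ be the average of $Q_\bh$ over $T=\lceil2B^2(cd+2)/\eta^2\rceil$ independent draws of $\bh$. By Hoeffding's inequality, for every $\bb$,
\[
\Pr\big[|S(\bb)-\varphi(\bb)|>\eta\big]\le2e^{-T\eta^2/(2B^2)}<2^{-cd}.
\]
Hence some outcome works for all $2^{cd}$ inputs. Since $T=\poly(d)$, this $S$ is a local sum with the required bounds. \qed

\subsubsection{Proof of Lemma~\ref{lem:simulate}}\label{sec:simulate}

We need a standard estimate for approximation in constant dimension. A proof is included in Section~\ref{sec:fejer}.

\begin{lemma}\label{lem:fejer}
Let $t$ be a constant, let $\psi:[0,1]^t\to[0,1]$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $0<\eta\le1/2$. Some depth-$2$ network, whose size and weights are at most $\poly(\Lambda/\eta)$, is within $\eta$ of $\psi$ on all of $[0,1]^t$.
\end{lemma}

Every bit of $\bb_\theta(\bx)$ is a step function of one quantity $mx_i+\theta$, with jumps only at integers. Interpolate it linearly within distance $\Delta$ of each jump. The result is an $(m/\Delta)$-Lipschitz function of $x_i$, with values in $[0,1]$, that equals the bit when $\delta_\theta(\bx)\ge\Delta$.

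Consider a first-layer gate in the circuit of $S$. It reads at most $t$ bits, for a constant $t$. Its multilinear extension maps $[0,1]^t$ to $[0,1]$ and is $1$-Lipschitz in each variable. Substituting the interpolated bits, we obtain a $(tm/\Delta)$-Lipschitz function $\psi$ of at most $t$ coordinates of $\bx$. It equals the value of the gate on $\bb_\theta(\bx)$ when $\delta_\theta(\bx)\ge\Delta$.

Let $U=\poly(d)\ge1$ bound the sum of the absolute weights of every majority gate in the circuit. Apply Lemma~\ref{lem:fejer} to each $\psi$ with $\eta=1/(4U)$. The hidden neurons of all these networks form our first layer, and each of them reads at most $t$ coordinates.

For a gate in the second layer of the circuit, substitute these approximations into its weighted sum. The result $v(\bx)$ is an affine function of our first layer. When $\delta_\theta(\bx)\ge\Delta$, it is within $1/4$ of the true weighted sum, which is an integer. So $v(\bx)\le1/4$ if the gate outputs $0$, and $v(\bx)\ge3/4$ if it outputs $1$. Thus $\rho(v(\bx))$ is exactly the output of the gate, and the two ReLUs that define it are placed in our second layer.

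Each gate in layers $3,\dots,k-1$ is likewise replaced by $\rho$ applied to its weighted sum, in which every input is the difference of two neurons of the preceding layer. By induction, all gate values are exact when $\delta_\theta(\bx)\ge\Delta$. The size and the weights are polynomial in $d$ and $1/\Delta$, with bounds independent of $\theta$. \qed

\subsubsection{Proof of Lemma~\ref{lem:fejer}}\label{sec:fejer}

Extend $\psi$ to $\mathbb R^t$ so that it is even and $2$-periodic in each variable. The extension is still $\Lambda$-Lipschitz. Convolve it with the product of $t$ Fej\'er kernels of order $K$. This product is a probability density on $[-1,1]^t$, under which the mean distance from the origin is $\co(\log K/K)$. For a suitable $K=\co((\Lambda/\eta)^2)$, the convolution is therefore within $\eta/2$ of $\psi$. It has the form
\[
\sum_{\xi\in\{-K,\dots,K\}^t}\lambda_\xi\cos(\pi\langle\xi,\bx\rangle),\qquad|\lambda_\xi|\le1 .
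\]
On the cube, $|\langle\xi,\bx\rangle|\le tK$. Replace $\cos(\pi u)$ on $[-tK,tK]$ by its piecewise-linear interpolant with mesh $\eta/(2\pi(2K+1)^t)$. This changes the whole sum by at most $\eta/2$. The interpolant is a constant plus a combination of $\poly(K/\eta)$ functions $[u-u_0]_+$, with $|u_0|\le tK$ and coefficients at most $2\pi$ in absolute value. Substituting $u=\langle\xi,\bx\rangle$ gives the network. \qed

\subsection{Proof of Corollary~\ref{cor:three}}\label{app:cor}

By Theorem~\ref{thm:main}, there is a language $g\in\EXP\setminus\Lin_3$. Suppose that it has a representation as in the statement. We may assume that every $p_j$ is multilinear, with coefficients in $\{0,\dots,q-1\}$. Take the monomials of degree at most $t$ as first-layer gates. Each $p_j$ has values in $\{0,\dots,M\}$ for some $M=\poly(n)$, and for every $v$ in this range, $\one[p_j\ge v]$ is a majority gate over the monomials.

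Every real function of the value of $p_j$ is a linear combination of these $M+1$ gates. Hence the real part $R$ of the given sum is a linear combination of polynomially many second-layer gates. The function $P=6R-3$ lies in $[1,5]$ when $g=1$, and in $[-5,-1]$ when $g=0$. Thus $g\in\Lin_3$, a contradiction. \qed

\section{Proofs for Section~\ref{sec:equiv}}

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

The implication $(2)\Rightarrow(3)$ is immediate. We prove the other two in contrapositive form.

\paragraph{$(3)$ implies $(1)$.}
Assume that $\EXP\subseteq\Maj_k$. Let $f$ be benign, and let $\epsilon=1/\poly(d)\le1$. Construct the local sum $S=\sum_ja_jG_j$ as in Appendix~\ref{app:main}, with $\cc=\Maj_k$. By Lemma~\ref{lem:sum}, now $\Gamma=\sum_j|a_j|\le\poly(d)$. Set
\[
J=\Big\lceil\frac{2d(\Gamma+1)}{\epsilon}\Big\rceil,\qquad\Delta=\frac1{2J}.
\]
For each $\theta\in\{0,1/J,\dots,(J-1)/J\}$, use Lemma~\ref{lem:simulate} to build the network $\sum_ja_j\rho(v_j(\bx))$. Let $N$ be the average of these $J$ networks. It has depth $k$, polynomial size and small weights. Its first layer has constant fan-in, so it is sparse.

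Fix $\bx\in[0,1]^d$. For each $i$, the $J$ points $mx_i+\theta$ are equally spaced modulo $1$, so at most one of them is at distance less than $\Delta$ from the integers. Hence at most $d$ shifts have $\delta_\theta(\bx)<\Delta$, and each of these has error at most $\Gamma+1$. By Eq.~\ref{eq:round}, every other shift has error at most $\epsilon/2$. Therefore
\[
|N(\bx)-f(\bx)|\le\frac\epsilon2+\frac{d(\Gamma+1)}J\le\epsilon ,
\]
and (3) fails.

\paragraph{$(1)$ implies $(2)$.}
Assume that (2) fails, and let $g\in\EXP$. We show that $g\in\Maj_k$. As in \cite[Proposition~6.1]{VRPS21}, we extend $g$ to a function that is constant near each vertex of the cube. Let $\bz(\bx)$ be a vertex nearest to $\bx$, and define
\[
f(\bx)=g(\bz(\bx))\cdot\min\Big\{1,\ 4\min_i\big|x_i-\tfrac12\big|\Big\}.
\]
The hyperplanes $x_i=\frac12$ divide the cube into $2^d$ subcubes. The function $f$ is $4$-Lipschitz on each subcube and vanishes on the hyperplanes, so it is $4$-Lipschitz. It is computable in exponential time, and hence benign.

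For a distribution $\nu$ on $\{0,1\}^d$, let $\mu_\nu$ be the law of $\frac34\bz+\bu$, where $\bz\sim\nu$ and $\bu$ is independent and uniform in $[0,\frac14]^d$. The marginal densities of $\mu_\nu$ are at most $4$, and $f(\frac34\bz+\bu)=g(\bz)$.

Let $\cn_s$ be the set of sparse depth-$k$ networks whose size, weights and biases are at most $s$ in absolute value. Let $s(\nu)$ be the least positive integer $s\le2^d$ such that some $N\in\cn_s$ has $\|N-f\|_{L_2(\mu_\nu)}\le1/3$, and let $s(\nu)=2^d$ if there is none. In each dimension, choose $\nu$ to maximize $s(\nu)$. Since (2) fails for the resulting sequence of distributions, the maximum is at most some $s=\poly(d)<2^d$. So this one value of $s$ suffices for every $\nu$.

For $N\in\cn_s$, define a vector $e_N$ indexed by $\{0,1\}^d$:
\[
e_N(\bz)=\E_\bu\big(N(\tfrac34\bz+\bu)-g(\bz)\big)^2 .
\]
We have shown that for every $\nu$, some $N\in\cn_s$ satisfies $\langle\nu,e_N\rangle\le1/9$. It follows that the convex hull of the vectors $e_N$ contains a vector all of whose entries are below $1/8$. Otherwise, a hyperplane would separate the hull from the open convex set of such vectors. Its normal would be nonnegative, and after scaling it would be a distribution $\nu$ with $\langle\nu,e_N\rangle\ge1/8$ for all $N$.

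Hence there is a finitely supported distribution on $\cn_s$ for which, by Jensen's inequality,
\[
\Big|\E_{N,\bu}N(\tfrac34\bz+\bu)-g(\bz)\Big|\le\frac1{\sqrt8}<0.36\qquad\text{for all }\bz\in\{0,1\}^d .
\]
The networks in $\cn_s$ are bounded by $\poly(d)$ on the cube. By Hoeffding's inequality and a union bound over $\bz$, the average over some $\poly(d)$ pairs $(N,\bu)$ is within $0.4$ of $g(\bz)$ for every $\bz$. As a function of $\bz$, this average is a sparse depth-$k$ network $N'$ of polynomial size with small weights.

It remains to turn $N'$ into a circuit, which we do by the staircase method of \cite{MSS91}. Let $R=\poly(d)$ be a positive integer such that all pre-activations of $N'$ on $\{0,1\}^d$ are at most $R-1$ in absolute value. For an integer $D$, round every weight and bias to the nearest multiple of $1/D$, and replace every activation $[v]_+$ by
\[
\frac1D\sum_{i=1}^{RD}\one\Big[v>\frac iD\Big].
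\]
This expression is within $1/D$ of $[v]_+$ whenever $v\le R$. If the outputs of one layer change by at most $\eta$, then the pre-activations of the next change by at most $(\eta+1/D)\poly(d)$. There are only $k$ layers. By induction, for a large enough $D=\poly(d)$, every pre-activation changes by at most $0.05$, and so does the output. Thus the new output exceeds $1/2$ exactly when $g(\bz)=1$.

The indicators above form $k-1$ layers of threshold gates, and the comparison with $1/2$ forms the $k$-th. After multiplication by $2D^2$, every weighted sum has integer coefficients of polynomial magnitude. Rounding keeps zero weights at zero, so the first-layer gates have fan-in at most $d^{1-\gamma}$. Hence $g\in\Maj_k$, and (1) fails. \qed

\end{document}
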